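\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assum}{A\hspace{-2pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\boot}{\mathsf{b}}
\newcommand{\Eb}{\E^{\boot}}
\newcommand{\Pb}{\PP^{\boot}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsinf}{\|\eps\|_{\infty}}
\newcommand{\Se}{\Sigma_{\eps}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\kQ}{\kappa_Q}
\newcommand{\mix}[1]{|\!|\!|#1|\!|\!|_p}

\title{Gaussian Approximation and Multiplier Bootstrap for Averaged Linear Stochastic Approximation: A Short Proof by Noise Amplification}
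\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Berry--Esseen bound and the multiplier bootstrap theorem of Samsonov, Moulines, Shao, Zhang and Naumov for Polyak--Ruppert averaged linear stochastic approximation (LSA), including the dependence on the dimension and on the problem parameters. The LSA error is affine in each noise variable. As a result, all leave-one-out terms in the Shao--Zhang inequality are controlled by the second moment of a single remainder, computed with the noise multiplied by $\sqrt2$. One scalar recursion bounds this moment for both the algorithm and its bootstrap version. We specialize the resulting bounds to temporal difference learning.
\end{abstract}

\section{Introduction}

Stochastic approximation solves equations from a stream of noisy observations. To attach confidence sets to its output after finitely many steps, one needs a quantitative approximation of the law of the error. The basic case is a linear system $\bar A\ts=\bar b$ in $\R^d$, observed through unbiased estimates $A_k=A(Z_k)$ and $b_k=b(Z_k)$. From a deterministic $\theta_0$, the LSA algorithm computes
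\[
\theta_k=\theta_{k-1}-\alpha_k(A_k\theta_{k-1}-b_k),\qquad
\bar\theta_n=\frac1n\sum_{k=n}^{2n-1}\theta_k .
\]
The rescaled error $\sqrt n(\bar\theta_n-\ts)$ is asymptotically normal \cite{PJ}. Samsonov et al.\ proved a Berry--Esseen bound for it over convex sets \cite[Theorem~2]{SMSZN}. They then showed that, with high probability, the online multiplier bootstrap approximates its law at rate $n^{-1/4}\log n$ \cite[Theorem~3]{SMSZN}. Their argument combines stability of random matrix products, coupled trajectories, a perturbation expansion, a blocking argument and several matrix concentration inequalities.

We prove both theorems without these tools. The proof has two steps.
\begin{itemize}
\item If a remainder $D$ is affine in each of its independent centered inputs $X_i$, then $\E\|D(\sqrt2X)\|^2$ bounds both the size of $D(X)$ and its total sensitivity to the individual inputs (Lemma~\ref{lem:BE}). No leave-one-out trajectory has to be analyzed.
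\item In the norm that is $L^2$ in the bootstrap weights and $L^p$ in the data, the usual mean-square analysis of LSA remains valid at the cost of a factor $p$. It gives one estimate (Proposition~\ref{prop:D}), which we use with $p=2$ for the Berry--Esseen bound and with $p\asymp\log n$ for the bootstrap.
\end{itemize}
Apart from textbook facts, the only result we quote is the general inequality of Shao and Zhang \cite{SZ}. It is also the starting point of \cite{SMSZN}, whose proofs are devoted to bounding its terms for LSA. No lemma of \cite{SMSZN} is assumed.

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:clt} and~\ref{sec:boot} state the results, and Section~\ref{sec:td} treats temporal difference (TD) learning. The proofs are in Appendices~\ref{app:clt} and~\ref{app:boot}. Appendix~\ref{app:compare} checks that our statements imply the original ones.

\medskip\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_Q^2=x^\top Qx$. The symbol $\lesssim$ hides an absolute constant. For two laws on $\R^d$ we put $\rho(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$, where $B$ ranges over convex Borel sets, and we identify a random vector with its law. The distance $\rho$ is unchanged when the same invertible linear map is applied to both arguments.

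\section{Related works}\label{sec:related}

The closest work is \cite{SMSZN}. We keep its summation by parts identity and its overall plan, which is a Gaussian approximation in the real and bootstrap worlds followed by a Gaussian comparison. Later papers improved the rate in $n$. Wu et al.\ \cite{Wu} obtained $n^{-1/3}$ for TD learning. Butyrin et al.\ \cite{B25} obtained this rate for general LSA, together with bootstrap rates approaching $n^{-1/2}$, again using random matrix products and the expansion of \cite{AMP}. Stochastic gradient descent is treated in \cite{SGD}, and the dimension dependence of the Shao--Zhang inequality is improved in \cite{CYZ}. Most recently, Butyrin et al.\ \cite{B26} reached the sharp rate $n^{-1/2}$. They restart the recursion, expand it to order fifteen, and bound first and second order differences. Their results are stated for a fixed model and sufficiently large $n$, with bounded bootstrap weights. We do not recover these faster rates. Our aim is a short proof of the explicit bounds of \cite{SMSZN}.

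The ingredients of the proof have known origins. Lemma~\ref{lem:BE} uses the orthogonal decomposition of Hoeffding and Efron--Stein \cite{H,ES}. Rescaling the inputs of a multilinear polynomial is the noise operator, as in \cite{MOO}, here with a parameter larger than one. Orthogonality of the terms in the LSA expansion is also used in \cite{B26}. Lemma~\ref{lem:smooth} is a form of the $2$-smoothness of $L^p$ \cite{Pin,RX}. Iterating such an inequality is the method of \cite{HNTW} for matrix products, applied to LSA in \cite{D21}. Finally, the bootstrap procedure, and the view of a bootstrap trajectory as another stochastic approximation run, come from the asymptotic analysis of Fang, Xu and Yang \cite{FXY}. Our contribution is to realize the noise operator as an LSA run and to estimate that run in a mixed norm.

\section{Normal approximation for LSA}\label{sec:clt}

Put $\tilde A(z)=A(z)-\bar A$ and $\eps(z)=A(z)\ts-b(z)$, and write $\tilde A_k$, $\eps_k$ for their values at $Z_k$. The first two assumptions are those of \cite{SMSZN}.

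\begin{assum}
The observations $(Z_k)_{k\ge1}$ are independent and identically distributed.
\end{assum}

\begin{assum}
$\E A_1=\bar A$, $\E b_1=\bar b$, and $-\bar A$ is Hurwitz. The quantities
\[
C_A=\sup_z\|A(z)\|\vee\sup_z\|\tilde A(z)\|,\qquad \epsinf=\sup_z\|\eps(z)\|
\]
are finite, and $\Se=\E[\eps_1\eps_1^\top]$ has smallest eigenvalue $\lmin>0$.
\end{assum}

Fix any $P\succ0$ and let $Q\succ0$ solve the Lyapunov equation $\bar A^\top Q+Q\bar A=P$. Set $a=\lambda_{\min}(P)/(2\|Q\|)$ and $\kQ=\lambda_{\max}(Q)/\lambda_{\min}(Q)$. Then $P\succeq2aQ$, and $a\le C_A$ because $\|P\|\le2\|Q\|C_A$. Rescaling $P$ changes neither $a$ nor $\kQ$, so we take $\lambda_{\min}(Q)=1$. Thus $\|x\|^2\le\|x\|_Q^2\le\kQ\|x\|^2$, and expanding the square gives
\begin{equation}\label{eq:drift}
\|(I-\alpha\bar A)x\|_Q^2\le(1-2a\alpha+\kQ C_A^2\alpha^2)\|x\|_Q^2,\qquad\alpha\ge0 .
\end{equation}
The next assumption is implied by assumption A3 of \cite{SMSZN}; see Appendix~\ref{app:compare}.

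\begin{assum}
$\alpha_k=c_0k^{-\gamma}$ with $\gamma\in[1/2,1)$ and $0<c_0\le1/(2a)$. The sample size $n\ge2$ satisfies
\begin{equation}\label{eq:n}
an\alpha_n\ge\Bigl(4\vee3\kQ C_A^2\sum_{k=1}^n\alpha_k^2\Bigr)\log n .
\end{equation}
\end{assum}

\subsection{The averaged error as a function of the noise}

Let $x=(x_1,\dots,x_{2n})$ be arbitrary inputs, $x_k=(B_k,e_k)\in\R^{d\times d}\times\R^d$, and define
\begin{equation}\label{eq:u}
u_0=\theta_0-\ts,\qquad u_k=(I-\alpha_k\bar A)u_{k-1}-\alpha_k(B_ku_{k-1}+e_k).
\end{equation}
The inputs $(\tilde A_k,\eps_k)$ produce $u_k=\theta_k-\ts$. Summing $\bar Au_{k-1}=(u_{k-1}-u_k)/\alpha_k-B_ku_{k-1}-e_k$ over $n<k\le2n$ gives
\begin{equation}\label{eq:WD}
\frac1{\sqrt n}\bar A\sum_{k=n}^{2n-1}u_k=-\frac1{\sqrt n}\sum_{k=n+1}^{2n}e_k+D(x),
\end{equation}
where
\begin{equation}\label{eq:D}
\sqrt n\,D(x)=\frac{u_n}{\alpha_n}-\frac{u_{2n}}{\alpha_{2n}}
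+\sum_{k=n+1}^{2n}\Bigl(\frac1{\alpha_k}-\frac1{\alpha_{k-1}}\Bigr)u_{k-1}
-\sum_{k=n+1}^{2n}B_ku_{k-1}.
\end{equation}
Call a map \emph{multi-affine} if it is affine in each argument when the others are fixed. Since $u_{k-1}$ depends only on $x_1,\dots,x_{k-1}$, induction shows that $B_ku_{k-1}$ and $u_k$ are multi-affine in $x$. Hence so is $D$.

\subsection{Berry--Esseen bound for the averaged iterates}

We use the following case of \cite[Corollary~2.3 and Remark~2.1]{SZ}. Let $X=(X_1,\dots,X_N)$ have independent components. Let $\xi_i=h_i(X_i)\in\R^d$ be centered, and let $W=\sum_i\xi_i$ have covariance $\Sigma\succeq\sigma I$ with $\sigma>0$. Put $\Upsilon=\sum_i\E\|\xi_i\|^3$. If $G\in\R^d$ is a function of $X$ and $G^{(i)}\in\R^d$ is a function of $(X_j)_{j\ne i}$, then
\begin{equation}\label{eq:SZ}
\rho\bigl(W+G,\N(0,\Sigma)\bigr)\le\frac{259\sqrt d\,\Upsilon}{\sigma^{3/2}}
+\frac2\sigma\E\bigl[\|W\|\|G\|\bigr]+\frac2\sigma\sum_{i=1}^N\E\bigl[\|\xi_i\|\|G-G^{(i)}\|\bigr].
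\end{equation}
For a multi-affine remainder, the last two terms reduce to one second moment.

\begin{lemma}\label{lem:BE}
In the setting of \eqref{eq:SZ}, suppose that the $X_i$ are centered, square integrable and finite-dimensional. Let $\Psi$ be a multi-affine map into $\R^d$. Then, both for $G=\Psi(X)$ and for $G=\Psi(X)-\Psi(0)$,
\[
\rho\bigl(W+G,\N(0,\Sigma)\bigr)\le\frac{259\sqrt d\,\Upsilon}{\sigma^{3/2}}
+\frac{4\sqrt{\Tr\Sigma}}{\sigma}\bigl(\E\|\Psi(\sqrt2X)\|^2\bigr)^{1/2}.
\]
\end{lemma}

For LSA, $D(\sqrt2X)$ is the remainder of another run of \eqref{eq:u}, with the same drift and slightly larger noise. We bound it in a form that also covers the bootstrap. Let $w_1,\dots,w_{2n}$ be i.i.d.\ random variables independent of the data, and let $\Pb$, $\Eb$ denote probability and expectation given $Z_1,\dots,Z_{2n}$. For a random element $U$ of a Euclidean space and $p\ge2$, define the norm
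\[
\mix{U}=\Bigl(\E\bigl[(\Eb\|U\|^2)^{p/2}\bigr]\Bigr)^{1/p}.
\]
For functions of the data alone this is the $L^p$ norm. Our bounds are expressed through
\begin{equation}\label{eq:R}
R_n(p)=\sqrt{\kQ}\Bigl(\frac1{\sqrt n\,\alpha_n}+\sqrt p\,C_A\Bigr)
\Bigl(\epsinf\sqrt{\frac{p\alpha_n}{a}}+\tau_n\Bigr),\qquad
\tau_n=\exp\Bigl\{-\frac{c_0an^{1-\gamma}}{2(1-\gamma)}\Bigr\}\|\theta_0-\ts\|.
\end{equation}

\begin{proposition}\label{prop:D}
Assume A1--A3 and let $2\le p\le\frac14\log n$. For $1\le k\le2n$, let $X_k=(B_k,e_k)$ be a function of $(Z_k,w_k)$ with $\E X_k=0$. Suppose that, almost surely,
\begin{equation}\label{eq:input}
\Eb\|B_kv\|^2\le3C_A^2\|v\|^2\quad\text{for all }v\in\R^d,\qquad\Eb\|e_k\|^2\le3\epsinf^2 .
\end{equation}
Then $\mix{D(X)}\lesssim R_n(p)$.
\end{proposition}

Lemma~\ref{lem:BE} and the case $p=2$ give the Berry--Esseen bound. Write $\Sigma_\infty=\bar A^{-1}\Se\bar A^{-\top}$.

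\begin{theorem}\label{th:clt}
Assume A1--A3. Then
\[
\rho_n:=\rho\bigl(\sqrt n(\bar\theta_n-\ts),\N(0,\Sigma_\infty)\bigr)
\lesssim\frac{\sqrt d\,\epsinf^3}{\lmin^{3/2}\sqrt n}+\frac{\sqrt{\Tr\Se}}{\lmin}R_n(2).
\]
\end{theorem}

These three statements are proved in Appendix~\ref{app:clt}.

\paragraph{Discussion.} Multiplying out \eqref{eq:R} gives
\begin{equation}\label{eq:R2}
R_n(2)\lesssim\frac{\sqrt{\kQ}\,\epsinf}{\sqrt{ac_0}}\Bigl(\frac1{n^{(1-\gamma)/2}}+\frac{c_0C_A}{n^{\gamma/2}}\Bigr)
+\sqrt{\kQ}\Bigl(\frac{n^{\gamma-1/2}}{c_0}+C_A\Bigr)\tau_n .
\end{equation}
Hence Theorem~\ref{th:clt} implies \cite[Theorem~2]{SMSZN}, as checked in Appendix~\ref{app:compare}. The constants in that paper contain further summands that come from its coupling estimates, and these do not arise here.

\section{Validity of the multiplier bootstrap}\label{sec:boot}

Now let $\E w_1=1$ and $\operatorname{Var}w_1=1$, and put $m_3=\E|w_1-1|^3$. The weights may be unbounded and may take negative values. The procedure of \cite{FXY}, in the version studied in \cite{SMSZN}, starts from $\theta_n^\boot=\theta_n$ and computes
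\[
\theta_k^\boot=\theta_{k-1}^\boot-\alpha_kw_k(A_k\theta_{k-1}^\boot-b_k)\quad(k>n),\qquad
\bar\theta_n^\boot=\frac1n\sum_{k=n}^{2n-1}\theta_k^\boot .
\]
Its accuracy is measured by the data-dependent quantity
\[
\rho_n^\boot=\sup_{B\text{ convex}}\bigl|\Pb\bigl(\sqrt n(\bar\theta_n^\boot-\bar\theta_n)\in B\bigr)-\PP\bigl(\sqrt n(\bar\theta_n-\ts)\in B\bigr)\bigr|.
\]

\begin{theorem}\label{th:boot}
Assume A1--A3. With probability at least $1-2/n$,
\[
\rho_n^\boot\lesssim\frac{m_3}{\sqrt n}\cdot\frac{\sqrt d\,\epsinf^3}{\lmin^{3/2}}+\frac{\epsinf}{\lmin}R_n(\log n).
\]
\end{theorem}

The proof, given in Appendix~\ref{app:boot}, applies Lemma~\ref{lem:BE} to the variables $w_k-1$ with the data fixed. The amplified run is then a bootstrap run with weights of variance two, and Proposition~\ref{prop:D} applies to it.

\paragraph{Discussion.} For $\gamma=1/2$ the second term of the bound is at most
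\begin{equation}\label{eq:half}
\frac{\sqrt{\kQ}\,(C_A\vee1)}{\lmin}\Bigl(\frac{\epsinf^2\log n}{\sqrt a\,n^{1/4}}
+\epsinf\sqrt{\log n}\;e^{-c_0a\sqrt n}\|\theta_0-\ts\|\Bigr),
\end{equation}
up to a factor depending only on $c_0$. Such factors are also suppressed in \cite[Theorem~3]{SMSZN}, and that theorem follows (Appendix~\ref{app:compare}). Its leading factor $\kQ^2(C_A^4\vee1)a^{-5/2}$ becomes $\kQ^{1/2}(C_A\vee1)a^{-1/2}$, and its additional assumption A4 is not needed.

The main saving comes from the order of integration. With the data fixed, the mean step matrix $I-\alpha_kA_k$ of the bootstrap recursion need not contract, and $\sum_k\tilde A_k(\theta_{k-1}^\boot-\theta_{k-1})$ is not a martingale. These two obstacles lead to the blocking argument and the perturbation expansion in \cite{SMSZN}. The mixed norm also integrates over the data, so the drift is again $\bar A$ and the sum is again a martingale.

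\begin{remark}[Moments of the weights]\label{rem:w}
The statement in \cite{SMSZN} specifies only the mean and variance of $w_1$. Its proof bounds $\Upsilon$ for the summands $(w_k-1)\eps_k/\sqrt n$, so its constant implicitly contains $m_3$. Some dependence on the law of $w_1$ is necessary. Indeed, let $w_1-1$ take each of the values $\pm n$ with probability $1/(2n^2)$ and vanish otherwise. Then $B=\{0\}$ gives $\rho_n^\boot\ge1-1/n-\rho_n$.

Weights with only two moments can still be covered. Appendix~\ref{app:trunc} shows that Theorem~\ref{th:boot} holds with $m_3/\sqrt n$ replaced by the smaller quantity
\[
\ell_n=\E\bigl[(w_1-1)^2\min\{1,|w_1-1|/\sqrt n\}\bigr].
\]
For every fixed law of $w_1$ we have $\ell_n\to0$, and $\ell_n\le n^{-1/4}\,\E|w_1-1|^{5/2}$.
\end{remark}

\section{Application to TD learning}\label{sec:td}

Consider policy evaluation with discount factor $\gamma_0\in(0,1)$, rewards in $[0,1]$ and features $\|\varphi(s)\|\le1$. As in \cite[Section~5]{SMSZN}, the transitions $(s_k,r_k,s_k')$ are i.i.d., the state $s_k$ follows the stationary law, and $\Sigma_\varphi=\E[\varphi(s_1)\varphi(s_1)^\top]\succ0$. TD learning is LSA with
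\[
A_k=\varphi(s_k)\bigl(\varphi(s_k)-\gamma_0\varphi(s_k')\bigr)^\top,\qquad b_k=r_k\varphi(s_k).
\]
Here $C_A\le4$ and $\epsinf\le1+2\|\ts\|$. Since $s_k$ and $s_k'$ have the same law, the Cauchy--Schwarz inequality gives $v^\top\bar Av\ge(1-\gamma_0)v^\top\Sigma_\varphi v$. We may therefore take $P=\bar A+\bar A^\top$ and $Q=I$, so that $\kQ=1$ and $a\ge(1-\gamma_0)\lambda_{\min}(\Sigma_\varphi)$. If $\Se\succ0$ and A3 holds with $\gamma=1/2$, the leading term in Theorem~\ref{th:boot} is at most
\[
\frac{(1+\|\ts\|)^2\log n}{\lambda_{\min}(\Se)\sqrt{(1-\gamma_0)\lambda_{\min}(\Sigma_\varphi)}\;n^{1/4}},
\]
up to a factor depending only on $c_0$.

\section{Conclusion}

Given the Shao--Zhang inequality, both main theorems of \cite{SMSZN} follow from one moment bound for the recursion \eqref{eq:u}. The reduction relies on independent observations and an affine update. It does not extend directly to Markovian noise or to nonlinear algorithms.

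\appendix

\section{Proofs for the normal approximation}\label{app:clt}

\subsection{Proof of Lemma~\ref{lem:BE}}

Write $\Psi=\sum_{S\subseteq\{1,\dots,N\}}\Psi_S$, where $\Psi_S$ is linear in each $x_i$ with $i\in S$ and does not depend on the other arguments. In particular, $\Psi_\varnothing=\Psi(0)$. By independence, $c_S=\E\|\Psi_S(X)\|^2$ is finite. If $S\ne S'$, integrating over an $X_i$ whose index lies in exactly one of the two sets gives $\E\langle\Psi_S(X),\Psi_{S'}(X)\rangle=0$.

Let $G^{(i)}$ be $G$ with $X_i$ replaced by $0$. For either choice of $G$ we have $G-G^{(i)}=\sum_{S\ni i}\Psi_S(X)$. Therefore
\[
\E\|G\|^2\le\sum_Sc_S,\qquad
\sum_i\E\|G-G^{(i)}\|^2=\sum_S|S|\,c_S,\qquad
\E\|\Psi(\sqrt2X)\|^2=\sum_S2^{|S|}c_S .
\]
The third quantity dominates the first two. Also $\E\|W\|^2=\sum_i\E\|\xi_i\|^2=\Tr\Sigma$. By the Cauchy--Schwarz inequality, each of the last two terms of \eqref{eq:SZ} is at most $2\sigma^{-1}\sqrt{\Tr\Sigma}\,(\E\|\Psi(\sqrt2X)\|^2)^{1/2}$. \qed

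\subsection{A martingale inequality for the mixed norm}

Let $\F_k=\sigma(Z_j,w_j:j\le k)$.

\begin{lemma}\label{lem:smooth}
Let $p\ge2$ and $\mix{U},\mix{V}<\infty$. If $U$ is $\F_k$-measurable and $\E[V\mid\F_k]=0$, then
\[
\mix{U+V}^2\le\mix{U}^2+(p-1)\mix{V}^2 .
\]
\end{lemma}

\begin{proof}
Fix $\eta>0$. For $t\in[0,1]$ put $q(t)=\eta+\Eb\|U+tV\|^2$ and $g(t)=\E[q(t)^{p/2}]$. With $\nu=\Eb\|V\|^2$, we have $q''=2\nu$ and $(q')^2\le4q\nu$. The first two derivatives of $q^{p/2}$ are thus dominated by a multiple of the integrable variable $(q(0)+\nu)^{p/2}$, and we may differentiate under the expectation. By H\"older's inequality,
\[
g''\le p(p-1)\E[q^{p/2-1}\nu]\le p(p-1)g^{1-2/p}\mix{V}^2 .
\]
Since $2/p\le1$, the function $f=g^{2/p}$ satisfies $f''\le\frac2pg^{2/p-1}g''\le2(p-1)\mix{V}^2$.

The variable $q(0)$ is a function of $Z_1,\dots,Z_k$ only. It can therefore be moved inside both $\Eb$ and $\E[\,\cdot\mid\F_k]$, which gives
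\[
g'(0)=p\,\E\bigl[q(0)^{p/2-1}\langle U,V\rangle\bigr]=0 .
\]
Taylor's formula yields $f(1)\le f(0)+(p-1)\mix{V}^2$. Let $\eta\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:D}}

\emph{A scalar recursion.} Put $r_k=\mix{Q^{1/2}u_k}^2$. Given the data, $B_k$ and $u_{k-1}$ are independent, so \eqref{eq:input} implies
\begin{equation}\label{eq:Bu}
\mix{B_ku_{k-1}}^2\le3C_A^2\mix{u_{k-1}}^2\le3C_A^2r_{k-1}.
\end{equation}
Since $X_k$ is centered and independent of $\F_{k-1}$, both $B_ku_{k-1}$ and $e_k$ are martingale differences. Lemma~\ref{lem:smooth}, applied to \eqref{eq:u}, and the bound \eqref{eq:drift} give
\begin{align}
r_k&\le(1-2a\alpha_k+\kQ C_A^2\alpha_k^2)r_{k-1}+6(p-1)\kQ\alpha_k^2\bigl(C_A^2r_{k-1}+\epsinf^2\bigr)\notag\\
&\le\exp\{-2a\alpha_k+6p\kQ C_A^2\alpha_k^2\}\,r_{k-1}+6p\kQ\epsinf^2\alpha_k^2 .\label{eq:rec}
\end{align}

\emph{Solving the recursion.} Let $n\le k\le2n$ and $0\le j<k$. The ratio $\sum\alpha_i^2/\sum\alpha_i$ over an interval of indices is a weighted mean of a decreasing sequence. It decreases when either endpoint moves to the right. By \eqref{eq:n} and $p\le\frac14\log n$,
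\[
6p\kQ C_A^2\,\frac{\sum_{i=j+1}^k\alpha_i^2}{\sum_{i=j+1}^k\alpha_i}
\le6p\kQ C_A^2\,\frac{\sum_{i=1}^n\alpha_i^2}{n\alpha_n}\le\frac{2pa}{\log n}\le\frac a2 .
\]
Iterating \eqref{eq:rec} and using $\sum_{i=j+1}^k\alpha_i\ge(k-j)\alpha_k$, we obtain
\begin{equation}\label{eq:rk}
r_k\le\kQ\exp\Bigl\{-\frac{3a}2\sum_{i=1}^n\alpha_i\Bigr\}\|u_0\|^2
+6p\kQ\epsinf^2\sum_{j=1}^k\alpha_j^2e^{-a(k-j)\alpha_k}.
\end{equation}
Assumption A3 gives $n^{1-\gamma}\ge8\log n\ge3$. Hence
\[
\sum_{i=1}^n\alpha_i\ge\frac{c_0(n^{1-\gamma}-1)}{1-\gamma}\ge\frac23\cdot\frac{c_0n^{1-\gamma}}{1-\gamma},
\]
and the first term of \eqref{eq:rk} is at most $\kQ\tau_n^2$.

Split the last sum in \eqref{eq:rk} at $j=n/2$. For $j\ge n/2$ we have $\alpha_j\le2\alpha_n$. Since $\alpha_k\ge\alpha_n/2$ and $a\alpha_n\le1/2$, a geometric series bounds these terms by $4\alpha_n^2(1+2/(a\alpha_n))\le10\alpha_n/a$. For $j<n/2$ we have $\alpha_j\le n\alpha_n/j$ and $(k-j)\alpha_k\ge k\alpha_k/2\ge n\alpha_n/2$. With $t=an\alpha_n\ge4\log n$, these terms contribute at most
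\[
2n^2\alpha_n^2e^{-t/2}=\frac{2\alpha_n}a\,nte^{-t/2}\le\frac{2\alpha_n}a\,te^{-t/4}\le\frac{3\alpha_n}a .
\]
Consequently,
\[
M:=\max_{n\le k\le2n}\mix{u_k}\lesssim\sqrt{\kQ}\Bigl(\epsinf\sqrt{p\alpha_n/a}+\tau_n\Bigr).
\]

\emph{The remainder.} In the first three terms of \eqref{eq:D}, the absolute values of the coefficients sum to $2/\alpha_{2n}\le4/\alpha_n$. The last term is a sum of $n$ martingale differences. By Lemma~\ref{lem:smooth} and \eqref{eq:Bu}, its norm is at most $\sqrt{3pn}\,C_AM$. Thus
\[
\mix{D(X)}\le\Bigl(\frac4{\sqrt n\,\alpha_n}+\sqrt{3p}\,C_A\Bigr)M\lesssim R_n(p),
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{th:clt}}

Since $\epsinf^2\ge\lmin$, the first term of the bound is at least $n^{-1/2}$. We may therefore assume $\log n\ge8$. Take $X_k=(\tilde A_k,\eps_k)$. Set $\xi_k=0$ for $k\le n$ and $\xi_k=-\eps_k/\sqrt n$ for $n<k\le2n$. By \eqref{eq:WD},
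\[
\sqrt n\bar A(\bar\theta_n-\ts)=W+D(X),
\]
where $W=\sum_k\xi_k$ has covariance $\Se$, and $\Upsilon\le\epsinf^3/\sqrt n$. The inputs $\sqrt2X_k$ satisfy \eqref{eq:input}, so Proposition~\ref{prop:D} gives $(\E\|D(\sqrt2X)\|^2)^{1/2}\lesssim R_n(2)$. Apply Lemma~\ref{lem:BE} with $\Psi=D$, and then the linear map $\bar A^{-1}$. \qed

\section{Proofs for bootstrap validity}\label{app:boot}

We first recall a standard Gaussian comparison. Suppose that $H=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I$ has eigenvalues $h_i$ and that $\|H\|_F\le1/2$. The Kullback--Leibler divergence of $\N(0,\Sigma')$ from $\N(0,\Sigma)$ equals $\frac12\sum_i(h_i-\log(1+h_i))\le\frac12\|H\|_F^2$. Pinsker's inequality then gives
\begin{equation}\label{eq:pinsker}
\rho\bigl(\N(0,\Sigma'),\N(0,\Sigma)\bigr)\le\tfrac12\|H\|_F .
\end{equation}

\subsection{Proof of Theorem~\ref{th:boot}}

As $m_3\ge1$, we may again assume $\log n\ge8$. Put $p=\frac14\log n$. By Markov's inequality, a nonnegative random variable exceeds $e^4$ times its $L^p$ norm with probability at most $1/n$.

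\emph{Decomposition.} For $y=(y_{n+1},\dots,y_{2n})\in\R^n$, with the convention $y_k=0$ for $k\le n$, define
\[
x_k(y)=\bigl(\tilde A_k+y_kA_k,\ (1+y_k)\eps_k\bigr),\qquad\Psi(y)=D(x(y)).
\]
For fixed data, $\Psi$ is multi-affine. Let $Y_k=w_k-1$ for $k>n$. In \eqref{eq:u}, the inputs $x(Y)$ produce $u_k=\theta_k^\boot-\ts$ for $k\ge n$, and the inputs $x(0)$ produce $u_k=\theta_k-\ts$. Subtracting the two instances of \eqref{eq:WD} gives
\begin{equation}\label{eq:Tb}
T^\boot:=\sqrt n\bar A(\bar\theta_n^\boot-\bar\theta_n)=-\frac1{\sqrt n}\sum_{k=n+1}^{2n}Y_k\eps_k+\Psi(Y)-\Psi(0).
\end{equation}
Under $\Pb$, the linear term has covariance $\Se^\boot=n^{-1}\sum_{k=n+1}^{2n}\eps_k\eps_k^\top$.

\emph{Two events.} The inputs $x_k(\sqrt2Y)$ are centered under the joint law of the data and the weights. They satisfy \eqref{eq:input}: this is clear for $k\le n$, and for $k>n$,
\[
\Eb\|(\tilde A_k+\sqrt2Y_kA_k)v\|^2=\|\tilde A_kv\|^2+2\|A_kv\|^2,\qquad\Eb(1+\sqrt2Y_k)^2=3 .
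\]
By Proposition~\ref{prop:D}, with probability at least $1-1/n$,
\begin{equation}\label{eq:event1}
\bigl(\Eb\|\Psi(\sqrt2Y)\|^2\bigr)^{1/2}\lesssim R_n(p).
\end{equation}
Next, $H=\Se^{-1/2}\Se^\boot\Se^{-1/2}-I$ is an average of $n$ independent centered matrices, each of Frobenius norm at most $2\epsinf^2/\lmin$. Apply Lemma~\ref{lem:smooth} in the Frobenius norm. With probability at least $1-1/n$,
\begin{equation}\label{eq:event2}
\|H\|_F\le\delta:=\frac{2e^4\epsinf^2}{\lmin}\sqrt{\frac pn}.
\end{equation}
Since $a\alpha_n\le1$, we have $R_n(p)\ge\epsinf\sqrt{p/n}$, and so $\delta\lesssim\epsinf R_n(p)/\lmin$. In particular, the theorem is trivial if $\delta>1/2$. Assume that $\delta\le1/2$.

\emph{Gaussian approximation and comparison.} Fix data satisfying \eqref{eq:event1} and \eqref{eq:event2}. Then $\Se^\boot\succeq(\lmin/2)I$ and $\Tr\Se^\boot\le\epsinf^2$. Apply Lemma~\ref{lem:BE} under $\Pb$ to \eqref{eq:Tb}, with $\xi_k=-Y_k\eps_k/\sqrt n$. For the conditional law $\mathcal L^\boot(T^\boot)$ this gives
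\[
\rho\bigl(\mathcal L^\boot(T^\boot),\N(0,\Se^\boot)\bigr)\lesssim\frac{m_3\sqrt d\,\epsinf^3}{\lmin^{3/2}\sqrt n}+\frac{\epsinf}{\lmin}R_n(p).
\]
By linear invariance, the triangle inequality and \eqref{eq:pinsker},
\[
\rho_n^\boot\le\rho\bigl(\mathcal L^\boot(T^\boot),\N(0,\Se^\boot)\bigr)+\delta/2+\rho_n .
\]
The claim follows from Theorem~\ref{th:clt}, since $\Tr\Se\le\epsinf^2$ and $R_n(2)\le R_n(p)\le R_n(\log n)$. \qed

\subsection{Weights with two moments}\label{app:trunc}

This subsection is needed only for the extension in Remark~\ref{rem:w}. Since $\E[Y_k^2\mathbf 1\{|Y_k|\ge1/2\}]\ge3/4$, we have $\ell_n\ge3/(8\sqrt n)$. The claimed bound therefore still covers small $n$ and absorbs $\rho_n$. We may also assume $\sqrt d\,\ell_n\le1/4$, since otherwise it is trivial.

Put $\mu=\E[Y_k\mathbf 1\{|Y_k|\le\sqrt n\}]$, $Y_k'=Y_k\mathbf 1\{|Y_k|\le\sqrt n\}-\mu$ and $s^2=\operatorname{Var}Y_k'$. The definition of $\ell_n$ and $\E Y_k=0$ give
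\[
n\PP(|Y_k|>\sqrt n)\le\ell_n,\qquad|\mu|\le\ell_n/\sqrt n,\qquad0\le1-s^2\le2\ell_n,\qquad\E|Y_k'|^3\le8\sqrt n\,\ell_n .
\]
Outside an event of $\Pb$-probability at most $\ell_n$, the identity \eqref{eq:Tb} reads
\[
T^\boot=-\frac1{\sqrt n}\sum_{k=n+1}^{2n}Y_k'\eps_k+\Bigl[\Psi(Y)-\Psi(0)-\frac\mu{\sqrt n}\sum_{k=n+1}^{2n}\eps_k\Bigr].
\]
The bracket is still multi-affine in $Y$, and its constant term has norm at most $\ell_n\epsinf$. On the event \eqref{eq:event1}, its value at $\sqrt2Y$ has $L^2(\Pb)$ norm $\lesssim R_n(p)+\ell_n\epsinf$.

Apply Lemma~\ref{lem:BE} with $\xi_k=-Y_k'\eps_k/\sqrt n$. On the event \eqref{eq:event2} the covariance is $s^2\Se^\boot\succeq(\lmin/4)I$, and $\Upsilon\le8\ell_n\epsinf^3$. By \eqref{eq:pinsker}, replacing $s^2\Se^\boot$ by $\Se^\boot$ costs at most $\sqrt d\,\ell_n$. Every new error term is $\lesssim\ell_n\sqrt d\,\epsinf^3/\lmin^{3/2}$, and the rest of the proof is unchanged. \qed

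\section{Comparison with the original statements}\label{app:compare}

\paragraph{Assumptions.} Put $\beta=1-2^{\gamma-1}$. Assumption A3 of \cite{SMSZN} requires $c_0\le\alpha_\infty$, where $\alpha_\infty\le\|Q\|/\lambda_{\min}(P)=1/(2a)$. It also requires
\begin{align*}
\frac{\sqrt n}{(1+\log n)\log n}&\ge\frac{c_0\kQ C_A^2}{a\beta}\vee\frac4{ac_0\beta}&&\text{if }\gamma=1/2,\\
\frac{n^{1-\gamma}}{\log n}&\ge\frac{2c_0\kQ C_A^2}{a(2\gamma-1)\beta}\vee\frac{8\gamma(1-\gamma)}{ac_0\beta}&&\text{if }\gamma>1/2 .
\end{align*}
We have $\beta\le\min\{1/3,1-\gamma\}$. The sum $\sum_{k\le n}\alpha_k^2$ is at most $c_0^2(1+\log n)$ in the first case and at most $2c_0^2/(2\gamma-1)$ in the second. Multiplying the displayed conditions by $ac_0$ therefore gives \eqref{eq:n}.

\paragraph{Normal approximation.} The bound of \cite[Theorem~2]{SMSZN} is
\[
\rho_n\lesssim\frac{\sqrt d\,\epsinf^3}{\lmin^{3/2}\sqrt n}
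+\frac1{\lmin}\Bigl(\frac{\mathsf C_1}{n^{(1-\gamma)/2}}+\frac{\mathsf C_2}{n^{\gamma/2}}+\Delta_2\tau_n\Bigr).
\]
Dropping nonnegative summands from the definitions in \cite[Appendix~B]{SMSZN} shows that
\[
\mathsf C_1\ge K:=\frac{\sqrt{\kQ\Tr\Se}\,\epsinf}{\sqrt{ac_0}},\qquad
\mathsf C_2\ge c_0C_AK,\qquad
\Delta_2\ge\kQ\sqrt{\Tr\Se}\Bigl(\frac{n^{\gamma-1/2}}{c_0}+\frac{(C_A\vee1)^2}{ac_0}\Bigr).
\]
Since $\kQ\ge1$ and $ac_0\le1$, this bound follows from Theorem~\ref{th:clt} and \eqref{eq:R2}.

\paragraph{Bootstrap.} For $\gamma=1/2$, the bound of \cite[Theorem~3]{SMSZN} holds with probability at least $1-6/n$. Up to a constant depending on $c_0$ and, by Remark~\ref{rem:w}, on $m_3$, it is
\[
\frac{\kQ^2(C_A^4\vee1)(1+\epsinf^2)\log n}{a^{5/2}\lmin n^{1/4}}
+\frac{\sqrt d\,\epsinf^3}{\lmin^{3/2}\sqrt n}
+\frac{\kQ^{3/2}(C_A^3\vee1)\epsinf n^{1/4}\sqrt{\log n}}{a^{3/2}\lmin}\,e^{-c_0a\sqrt n/2}\|\theta_0-\ts\|
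\]
plus two further nonnegative terms. Since $a\le C_A$,
\[
\frac{C_A\vee1}{\sqrt a}\le\frac{C_A^4\vee1}{a^{5/2}},\qquad C_A\vee1\le\frac{C_A^3\vee1}{a^{3/2}} .
\]
The two terms of \eqref{eq:half} are thus bounded by the first and third terms above. The second term is the first term of Theorem~\ref{th:boot}, up to the factor $m_3$. Hence Theorem~\ref{th:boot} implies \cite[Theorem~3]{SMSZN}.

\end{document}
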